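# THE NUMBER OF LINEAR CONSTRAINTS IN TWO-SIDED A POSTERIORI BOUNDS FOR VARIATIONAL AND QUASI-VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error of an approximate solution $z$ of a strongly monotone Lipschitz variational inequality in $\mathbb R^n$ can be measured by projecting onto a polyhedron instead of the feasible set. We let the polyhedron depend on the set and on $z$, but not on the operator. For bounded data, we require the measure to agree with the error up to a fixed factor and an additive term $\varepsilon$. For convex constraints with a Slater point and Lipschitz gradients, one linear inequality per constraint suffices. We prove that if the gradients are only Hölder continuous with exponent $\theta<1$, then in fixed dimension the worst-case number of inequalities has exact order $\varepsilon^{-(1-\theta)(n-2)/2}$ for $n\ge3$ and $\log(1/\varepsilon)$ for $n=2$. The case $\theta=0$ covers all closed convex sets. We also characterize the feasible points at which finitely many inequalities suffice with $\varepsilon=0$, and we treat quasi-variational inequalities under the Nesterov–Scrimali condition.

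2020 *Mathematics Subject Classifications.* 49J40, 65K15, 90C33, 52A27.

*Key words and Phrases.* Variational inequality, A posteriori bounds, Linearization, Lower bounds.

Let $C\subseteq\mathbb R^n$, $n\ge2$, be a nonempty closed convex set. We study the problem of finding $x_*\in C$ with

$$\langle F(x_*),y-x_*\rangle\ge0,\quad\forall y\in C,\tag{1}$$

and its quasi-variational version, which asks for $x_*\in C(x_*)$ with

$$\langle F(x_*),y-x_*\rangle\ge0,\quad\forall y\in C(x_*).\tag{2}$$

Throughout, $F:\mathbb R^n\to\mathbb R^n$ satisfies, for some $0<\alpha\le L$ and all $x,y$,

$$\langle F(x)-F(y),x-y\rangle\ge\alpha\|x-y\|^2,\qquad\|F(x)-F(y)\|\le L\|x-y\|.\tag{3}$$

One projection onto $C$ determines the error $\|z-x_*\|$ in (1) up to a constant factor; see Pang [11], Jaćimović and Krnić [8], and Khanh and Minh [9]. This projection may be expensive. Theorem 2 of [8] therefore bounds the error by a projection onto the constraints linearized at $z$, assuming finitely many convex constraints with Lipschitz gradients and a Slater point. Linearized constraints also appear in the merit function of Taji and Fukushima [13]. Yao, Jolaoso, Shehu and Yao [14] study lower bounds on the number of iterations of methods that use them.

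We ask how far the smoothness assumption in [8] can be weakened if the linearization is replaced by the best possible polyhedron. As in [8], the polyhedron is built from the constraints and $z$, without reference to $F$. The best general answer known to us comes from approximating $C$ itself. By theorems of Dudley [7] and of Bronshtein and Ivanov [4], $O(\delta^{-(n-1)/2})$ inequalities approximate a bounded convex set within Hausdorff distance $\delta$. Refinements such as [1] leave this worst-case exponent unchanged. The projection then changes by $O(\sqrt\delta)$ (cf. [5]), so tolerance $\varepsilon$ costs $O(\varepsilon^{-(n-1)})$ inequalities.

We show that, for two-sided bounds with a fixed factor and gradients of Hölder exponent $\theta\in[0,1)$, the true worst-case order is

$$\Phi_\theta(\varepsilon)=\begin{cases}\log(1/\varepsilon),&n=2,\\ \varepsilon^{-(1-\theta)(n-2)/2},&n\ge3.\end{cases}\tag{4}$$

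Thus no Hölder exponent below $1$ permits a bounded number of inequalities. For arbitrary convex sets and $n\ge3$, the exponent $n-1$ drops to $(n-2)/2$, and a single second-order cone constraint is already a worst case.

## 1 Polyhedral Models and Projection Measures

For a nonempty closed convex set $D$, we write $\Pi_D$ for the projection, $d(\cdot,D)$ for the distance and $\mathcal N_D(x)$ for the normal cone. The closed unit ball is $B$. For $\beta>0$ put

$$r_D(z)=z-\Pi_D(z-\beta F(z)).$$

By [8, Theorem 1 and Remark 2], the solution of (1) satisfies, for all $z$ and $\beta>0$,

$$\|z-x_*\|\le\frac{1+\beta L}{\alpha\beta}\|r_C(z)\|,\qquad\|r_C(z)\|\le(1+\beta L)\|z-x_*\|.\tag{5}$$

*Let $K>1$ and $\varepsilon\ge0$. A nonempty closed convex set $P$ is a $(K,\varepsilon)$-model of $C$ at $z$ if, for all $b\in z+B$,*

$$\|z-\Pi_Cb\|\le K\|z-\Pi_Pb\|+\varepsilon,\qquad\|z-\Pi_Pb\|\le K\|z-\Pi_Cb\|+\varepsilon.\tag{6}$$

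We do not require $P\supseteq C$. The radius $1$ only fixes the scale. If $P$ is a model and $\beta\|F(z)\|\le1$, then (5) gives

$$\|z-x_*\|\le\frac{1+\beta L}{\alpha\beta}\bigl(K\|r_P(z)\|+\varepsilon\bigr),\qquad\|r_P(z)\|\le K(1+\beta L)\|z-x_*\|+\varepsilon.\tag{7}$$

A stopping rule uses both estimates: the first makes its answer reliable, and the second makes it stop near the solution. Conversely, for $F(x)=x-b$ and $\beta=1$ we have $x_*=\Pi_Cb$ and $r_P(z)=z-\Pi_Pb$. So (6) is exactly a two-sided error bound for these simplest operators.

**Lemma 1.** *Let $C\subseteq P$ be closed and convex, $x=\Pi_Cb$ and $p=\Pi_Pb$. Then every point $y$ of the segment $[x,p]$ satisfies*

$$\|y-x\|\,\|p-x\|\le\|b-x\|\,d(y,C).\tag{8}$$

*If $d(z,C)\le1$ and $b\in z+B$, then $\|b-x\|$, $\|x-z\|$ and $\|p-z\|$ are at most $2$.*

*Proof.* Since $x\in P$, we have $\langle b-p,p-x\rangle\ge0$, that is, $\|p-x\|^2\le\langle b-x,p-x\rangle$. Write $y=x+\tau(p-x)$ and multiply by $\tau$. Using $\langle b-x,\Pi_Cy-x\rangle\le0$, we obtain

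$$\|y-x\|\,\|p-x\|\le\langle b-x,y-x\rangle\le\langle b-x,y-\Pi_Cy\rangle,$$

which gives (8). Further, $\|b-x\|=d(b,C)\le2$ and $\|x-z\|\le\|\Pi_Cb-\Pi_Cz\|+d(z,C)\le2$. The last estimate also applies to $P$. □

For $y=p$, (8) is the usual square-root stability estimate. We shall mainly use the intermediate points of the segment. The next lemma is a version for sets of a known principle: quadratically accurate models preserve the length of a proximal step (cf. [6]).

**Lemma 2.** *Let $C\subseteq P$ be closed and convex, and let $d(z,C)\le1$. If $d(y,C)\le M\|y-z\|^2$ for all $y\in P\cap(z+2B)$, then $P$ is a $(2+8M,0)$-model of $C$ at $z$.*

*Proof.* Taking $y=p$ in (8) gives $\|x-z\|\le(1+\sqrt{2M})\|p-z\|$. For the other estimate put $s=\|x-z\|$ and suppose $\|p-z\|>2s$. For $2s<t\le\|p-z\|$, choose $y\in[x,p]$ with $\|y-z\|=t$. Then $\|y-x\|\ge t/2$, so (8) yields $\|p-x\|\le4Mt$. Letting $t\downarrow2s$, we get $\|p-z\|\le(1+8M)s$. □

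**Theorem 1.** *Let $z\in C$, and let $T$ be the tangent cone of $C$ at $z$. The following are equivalent:*

*(i) for some $K$, the set $C$ has a polyhedral $(K,0)$-model at $z$;*

*(ii) $T$ is polyhedral, and for some $M$ we have $d(y,C)\le M\|y-z\|^2$ for all $y\in z+T$.*

*Proof.* If (ii) holds, apply Lemma 2 to $P=z+T$.

Let $P$ be a model as in (i). For $v\in B$, (6) shows that $\Pi_C(z+v)=z$ if and only if $\Pi_P(z+v)=z$. Hence $z\in P$ and $\mathcal N_C(z)=\mathcal N_P(z)$, so the polar cone $T$ is polyhedral. Choose $0<\rho\le1/2$ such that $\mathcal N_P(p)\subseteq\mathcal N_P(z)$ for all $p\in P$ with $\|p-z\|\le K\rho$.

Let $y\in(z+T)\setminus C$ and $\|y-z\|\le\rho$. Put

$$x=\Pi_Cy,\quad\nu=\frac{y-x}{\|y-x\|},\quad b=x+\frac\nu2,\quad p=\Pi_Pb,\quad\nu'=2(b-p).$$

Then $\|x-z\|\le\|y-z\|$, $b\in z+B$ and $\Pi_Cb=x$. By (6), $\|p-z\|\le K\|y-z\|$. Therefore $\nu'\in\mathcal N_C(z)$ and $\|\nu-\nu'\|=2\|p-x\|\le2(K+1)\|y-z\|$. It follows that

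$$d(y,C)=\langle\nu,y-x\rangle\le\langle\nu,y-z\rangle\le\langle\nu-\nu',y-z\rangle\le2(K+1)\|y-z\|^2.$$

If $\|y-z\|>\rho$, then $d(y,C)\le\|y-z\|\le\|y-z\|^2/\rho$. □

**Remark 1.** At the origin, the set $\{(u,t):t\ge\|u\|^{1+\theta}\}$ with $0<\theta<1$ violates the second condition in (ii). For $n\ge3$, the cone $\{(u,t):t\ge\|u\|\}$ violates the first. For such sets a positive tolerance $\varepsilon$ is unavoidable.

## 2 Linearization at Several Points

As in [8], let

$$C=\{x\in C_0:g_i(x)\le0,\ i=1,\dots,m\},\tag{9}$$

where $C_0$ is closed and convex and the functions $g_i:\mathbb R^n\to\mathbb R$ are convex. A *linearization* of a convex function $g$ at $w$ is an affine minorant $\ell(y)=g(w)+\langle v,y-w\rangle$ with $v\in\partial g(w)$.

On the ball $U=z+3B$ we assume, with constants $H,\kappa>0$, that

$$\|v-v'\|\le H\|x-x'\|^\theta\quad\text{for }x,x'\in U,\ v\in\partial g_i(x),\ v'\in\partial g_i(x'),\tag{10}$$

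$$d(y,C)\le\kappa\max\{0,g_1(y),\dots,g_m(y)\}\quad\text{for }y\in C_0\cap U.\tag{11}$$

For $\theta=0$ the right side of (10) is read as $H$, and every finite convex function satisfies (10) with some $H$.

Condition (11) follows from Slater's condition [12]. Indeed, suppose that $\bar x\in C_0$ and $g_i(\bar x)\le-\sigma<0$ for all $i$. If $y\in C_0$ and $s=\max_ig_i(y)>0$, then $y+\frac{s}{s+\sigma}(\bar x-y)\in C$.

For $\theta=1$, the set used in [8] is a $(2+4\kappa H,0)$-model whenever $d(z,C)\le1$. This follows from Lemma 2, because $g_i(y)\le\frac H2\|y-z\|^2$ at every $y\in U$ where the linearization at $z$ is nonpositive. For $\theta<1$ we have the following result.

**Theorem 2.** *Suppose that (9)–(11) hold with $0\le\theta<1$, and that $d(z,C)\le1$. Let $K>1$ and $0<\varepsilon\le1/2$. Then there are linearizations $\ell_1,\dots,\ell_N$ of the functions $g_i$ such that*

$$P=\{y\in C_0:\ell_j(y)\le0,\ j=1,\dots,N\}$$

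*is a $(K,\varepsilon)$-model of $C$ at $z$, and*

$$N\le c\,m\,\Phi_\theta(\varepsilon).\tag{12}$$

*The constant $c$ depends only on $n$, $\theta$, $K$ and $\kappa H$.*

We shall make $P$ accurate only on the boundaries of nested polytopes around $z$. These are flat pieces of dimension $n-1$, and on each piece only a level set of dimension $n-2$ has to be approximated. The following lemma does this by adapting Dudley's construction [7].

**Lemma 3.** *Let $\Delta,\omega,\delta>0$. Let $Q$ be a nonempty compact convex subset of a hyperplane $E$, with diameter at most $\Delta$. Let $g:\mathbb R^n\to\mathbb R$ be convex, and suppose that any two of its subgradients at points of $Q$ differ by at most $\omega$. Then there are at most*

$$c_n(1+\Delta\omega/\delta)^{(n-2)/2}$$

*linearizations of $g$ such that $g\le\delta$ at every point of $Q$ where all of them are nonpositive.*

*Proof.* Suppose first that $\min_Qg>0$. At a minimizer $w$ there is $v\in\partial g(w)$ with $\langle v,y-w\rangle\ge0$ on $Q$. The corresponding linearization is positive on $Q$, so it suffices.

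Otherwise fix $y_0\in Q$ with $g(y_0)\le0$, and let $\Sigma=\{w\in Q:g(w)=\delta\}$. If $\Sigma$ is empty, then $g<\delta$ on $Q$ and there is nothing to prove.

For $w\in\Sigma$ choose a linearization $\ell_w$ at $w$, and let $\mu_w$ be the component of its gradient parallel to $E$. Since $\ell_w(y_0)\le0<\ell_w(w)$, we have $\mu_w\ne0$. The vector $\nu_w=\mu_w/\|\mu_w\|$ is an outer normal at $w$ of the convex set $S=\{y\in E:g(y)\le\delta\}$.

Put $\bar\mu=\sup_{w\in\Sigma}\|\mu_w\|$ and choose $w_0\in\Sigma$ with $\|\mu_{w_0}\|\ge\bar\mu/2$. Then

$$\|\nu_w-\nu_{w_0}\|\le\frac{2\|\mu_w-\mu_{w_0}\|}{\|\mu_{w_0}\|}\le\frac{4\omega}{\bar\mu}.$$

Define

$$\lambda=\Delta\bar\mu/\omega,\qquad\xi=\sqrt{\Delta\delta/\omega},\qquad\phi(w)=w+\lambda\nu_w.$$

We have $\|\phi(w)-\phi(w_0)\|\le5\Delta$. So the ray from $\phi(w)$ in the direction $\nu_w$ meets the sphere in $E$ with centre $\phi(w_0)$ and radius $5\Delta$, at a point $\psi(w)$. The projection of $\psi(w)$ onto the convex set $\{y\in E:d(y,S)\le\lambda\}$ is $\phi(w)$. Hence

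$$\|\psi(w)-\psi(w')\|\ge\|\phi(w)-\phi(w')\|.$$

The sphere has dimension $n-2$. Consequently, a set $W\subseteq\Sigma$ whose images under $\phi$ are pairwise more than $\xi$ apart has at most $c_n(1+\Delta^2/\xi^2)^{(n-2)/2}$ elements. Take a maximal such $W$ and keep the linearizations $\ell_{w'}$, $w'\in W$. Their number is as claimed.

Let $y\in Q$ and $g(y)>\delta$. There is $w\in[y_0,y]\cap\Sigma$, and by maximality there is $w'\in W$ with $\|\phi(w)-\phi(w')\|\le\xi$. Using $\langle\nu_w,w'-w\rangle\le0$ and the inequality $4\langle u,v\rangle\le\|u+v\|^2$, we get

$$\langle\nu_{w'},w'-w\rangle\le\langle\nu_{w'}-\nu_w,w'-w\rangle\le\frac{\xi^2}{4\lambda}.$$

Therefore

$$\ell_{w'}(w)=\delta-\|\mu_{w'}\|\langle\nu_{w'},w'-w\rangle\ge\delta-\frac{\bar\mu\xi^2}{4\lambda}=\frac{3\delta}4.$$

Since $\ell_{w'}$ is affine and $\ell_{w'}(y_0)\le0$, it follows that $\ell_{w'}(y)>0$. □

*Proof of Theorem 2.* We may assume $z=0$ and $K\le2$. Put $q=K^{1/4}$ and $\eta=1-1/q$. Fix a polytope $V$, depending only on $n$ and $K$, with $B\subseteq V\subseteq qB$. Let $\mathcal T$ be the set of integer powers of $q$ in $(\varepsilon/2,2]$. For $t\in\mathcal T$, the polytope $tV$ lies in $U$ and has diameter at most $3t$.

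For every $t\in\mathcal T$, apply Lemma 3 to every $g_i$ on every facet of $tV$, with

$$\Delta=3t,\qquad\omega=H(3t)^\theta,\qquad\delta=\frac{\eta^2t^2}{4\kappa}.$$

Let $P$ be defined by all the resulting linearizations. Since $t\le2$, their number is at most

$$c'm\sum_{t\in\mathcal T}t^{-(1-\theta)(n-2)/2}.$$

For $n\ge3$ this is a geometric sum, and for $n=2$ it has $O(\log(1/\varepsilon))$ terms equal to $1$. This proves (12). Moreover $C\subseteq P$, and (11) gives

$$d(y,C)\le\eta^2t^2/4\quad\text{for }y\in P\cap\partial(tV),\ t\in\mathcal T.\tag{13}$$

Let $b\in B$, $x=\Pi_Cb$ and $p=\Pi_Pb$. Denote by $s_1\le s_2$ the numbers $\|x\|,\|p\|$ in increasing order. By Lemma 1, $s_2\le2$. Suppose that (6) fails, so that $s_2>q^4s_1+\varepsilon$. Take the power $t$ of $q$ with $s_2/q^3<t\le s_2/q^2$. Then

$$t\in\mathcal T,\qquad s_1<t/q,\qquad s_2\ge q^2t.$$

Hence $[x,p]$ meets $\partial(tV)$ at a point $y\in P$, and $t\le\|y\|\le qt$. Whether $\|x\|$ equals $s_1$ or $s_2$, we have $\|y-x\|\ge\eta t$. Now Lemma 1 and (13) give

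$$\eta^2t^2\le\|y-x\|\,\|p-x\|\le2\,d(y,C)\le\eta^2t^2/2,$$

a contradiction. □

**Remark 2.** Every nonempty closed convex set has the form (9) with $C_0=\mathbb R^n$ and the single constraint $g=d(\cdot,C)$. Here $\theta=0$, $H=2$ and $\kappa=1$. So at every $z$ with $d(z,C)\le1$ it has a polyhedral $(K,\varepsilon)$-model with at most $c(n,K)\Phi_0(\varepsilon)$ inequalities. No constraint qualification is needed.

## 3 Lower Bounds for Polyhedral Measures

We write points of $\mathbb R^n$ as $(u,t)\in\mathbb R^{n-1}\times\mathbb R$. We use the following classical fact: for $n\ge3$, at least $s^{-(n-2)}$ balls of radius $s$ are needed to cover the unit sphere of $\mathbb R^{n-1}$. It holds because surface area is monotone on convex bodies, so one such ball covers at most the fraction $s^{n-2}$ of the sphere.

**Theorem 3.** *Let $n\ge2$, $0\le\theta<1$ and $K>1$. There is a convex function $g$, independent of $\varepsilon$, such that $C=\{g\le0\}$ contains $0$, has a Slater point, and satisfies (10) and (11) on all of $\mathbb R^n$ with $H=4$, $\kappa=1$, and such that the following holds. If a $(K,\varepsilon)$-model of $C$ at $0$ is an intersection of $N$ half-spaces, where $\varepsilon>0$, then*

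*(i) for $n\ge3$ and $1400K^4\varepsilon^{1-\theta}\le1$,*

$$N\ge\bigl(1400K^4\varepsilon^{1-\theta}\bigr)^{-(n-2)/2};$$

*(ii) for $n=2$ and sufficiently small $\varepsilon$, $N\ge c\log(1/\varepsilon)$ with $c=c(\theta,K)>0$.*

*For $\theta=0$ and $n\ge3$, the set $C$ is the second-order cone $\{t\ge\|u\|\}$.*

*Proof.* We construct a set of revolution whose boundary contains a wide conical band at each scale of a geometric sequence. Let $\rho_k=(8K^2)^{-k}$. Define a continuous nondecreasing function $\varphi$ on $(0,\infty)$ as follows:

- $\varphi=1$ on $[1,\infty)$;
- $\varphi=\rho_k^\theta$ on $[\rho_k,4K^2\rho_k]=[\rho_k,\rho_{k-1}/2]$, for $k\ge1$;
- $\varphi$ is affine on each interval $[\rho_{k-1}/2,\rho_{k-1}]$.

Then $\varphi(s)\le\min\{1,s^\theta\}$, and $\varphi'(s)\le2s^{\theta-1}$ almost everywhere. Put

$$f(u)=\int_0^{\|u\|}\varphi(s)\,ds,\qquad g(u,t)=f(u)-t.$$

The function $g$ is convex and $g(0,1)<0$. Moving vertically to the graph of $f$ proves (11).

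For $\theta=0$, condition (10) follows from $\varphi\le1$. For $\theta>0$ we have $f'(u)=\varphi(\|u\|)u/\|u\|$ and $f'(0)=0$. Let $s=\|u\|\ge s'=\|u'\|>0$ and $\Delta=\|u-u'\|$. Then

$$\|f'(u)-f'(u')\|\le\bigl(\varphi(s)-\varphi(s')\bigr)+\varphi(s')\min\{2,\Delta/s'\}.$$

The second term is at most $2\Delta^\theta$. So is the first: use $\varphi(s)\le(2\Delta)^\theta$ if $s'\le\Delta$, and the bound on $\varphi'$ otherwise. The case $u'=0$ follows from $\varphi(s)\le s^\theta$. This proves (10).

Let $P$ be a model defined by $N$ half-spaces with unit outer normals $v_1,\dots,v_N$. Call $k$ *admissible* if

$$\rho_k\ge\varepsilon\quad\text{and}\quad140K^2\rho_k^{1-\theta}\le1.$$

Fix such a $k$ and write $\rho=\rho_k$, $a=\rho^\theta$ and $\sigma=14K^2\rho$. Then $\sigma\le a/10\le1/10$. We claim that for every unit vector $e\in\mathbb R^{n-1}$, some $v_j$ is a positive multiple of a vector $(w_j,-1)$ with

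$$a-2\sigma\le\langle w_j,e\rangle\le\|w_j\|\le a+4\sigma.\tag{14}$$

To prove the claim, put $x=(\rho e,f(\rho e))$ and $b=x+\frac12(ae,-1)$. Then $\|x\|\le2\rho$, $b\in B$ and $\Pi_Cb=x$. By the second inequality in (6), the point $p=\Pi_Pb$ satisfies $\|p\|\le3K\rho$. Therefore

$$\|2(b-p)-(ae,-1)\|=2\|x-p\|\le\sigma.\tag{15}$$

Let the $j$-th inequality be active at $p$, and put $b'=p+v_j/2$. Then $b'\in B$ and $\Pi_Pb'=p$. By the first inequality in (6), the point $x'=\Pi_Cb'$ satisfies $\|x'\|\le4K^2\rho$. By the construction of $\varphi$, the cone $\mathcal N_C(x')$ lies in

$$\Lambda=\{(w,\tau):\|w\|+a\tau\le0\}.$$

Since $v_j=2(b'-x')+2(x'-p)$, we obtain $d(v_j,\Lambda)\le2\|x'-p\|\le\sigma$.

Write $v_j=(\bar v_j,\tau_j)$. As $a\le1$, the last coordinate of any $v\in\Lambda$ is at most $-\|v\|/\sqrt2$. Hence

$$\tau_j\le-\frac{1-\sigma}{\sqrt2}+\sigma\le-\frac12,\qquad\|\bar v_j\|+a\tau_j\le2\sigma.$$

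Thus $w_j=\bar v_j/|\tau_j|$ satisfies $\|w_j\|\le a+4\sigma$ for every active $j$.

The vector $2(b-p)$ belongs to $\mathcal N_P(p)$. So it equals $\sum\lambda_j(w_j,-1)$, summed over active $j$, with $\lambda_j\ge0$. By (15),

$$\sum\lambda_j\le1+\sigma,\qquad\sum\lambda_j\langle w_j,e\rangle\ge a-\sigma>0.$$

Some active $j$ therefore has $\langle w_j,e\rangle\ge(a-\sigma)/(1+\sigma)\ge a-2\sigma$. This proves (14).

(i) Choose $k$ with $\varepsilon\le\rho_k<8K^2\varepsilon$. Then

$$168K^2\rho_k^{1-\theta}\le1400K^4\varepsilon^{1-\theta}\le1,$$

so $k$ is admissible. By (14),

$$\Bigl\|e-\frac{w_j}{\|w_j\|}\Bigr\|^2\le2\Bigl(1-\frac{a-2\sigma}{a+4\sigma}\Bigr)\le\frac{12\sigma}a=168K^2\rho_k^{1-\theta}.$$

The unit sphere of $\mathbb R^{n-1}$ is thus covered by at most $N$ balls of radius $(1400K^4\varepsilon^{1-\theta})^{1/2}$, and (i) follows.

(ii) Let $\theta>0$. By (14) with $e=1$, for every admissible $k$ some $w_j$ lies in the interval $[0.8\rho_k^\theta,1.4\rho_k^\theta]$. The number of these intervals containing a given point is bounded in terms of $\theta$ and $K$. There are $\log(1/\varepsilon)/\log(8K^2)-O(1)$ admissible indices, which gives (ii). For $n=2$ and $\theta=0$, use the function constructed for $\theta=1/2$. It also satisfies (10) with exponent $0$, because $\varphi\le1$. □

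**Remark 3.** The proof of (14) remains valid when $u$ ranges over an infinite-dimensional Hilbert space, as the setting of [8] allows. There one can take $e$ orthogonal to all $w_j$. Hence no finite system of linear inequalities is a $(K,\varepsilon)$-model once $1400K^4\varepsilon^{1-\theta}\le1$.

Theorem 3 counts inequalities in the original variables. With auxiliary variables, the second-order cone has approximations of logarithmic size [2]. The next theorem shows that for other sets of the same class no description is short, whatever its form, when size is counted in bits. Indexing sets by the subsets of a packing is the device used for entropy bounds in [7] and [3].

**Theorem 4.** *Let $n\ge3$, $0\le\theta<1$, $K>1$, $\varepsilon>0$ and $24K^2\varepsilon^{1-\theta}\le1$. There are $2^J$ convex sets $C=\{g\le0\}$ containing $0$, with*

$$J\ge\bigl(24K^2\varepsilon^{1-\theta}\bigr)^{-(n-2)/2},$$

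*which satisfy (10) and (11) with $H=2$, $\kappa=1$, and for which no function $R:B\to[0,\infty)$ satisfies*

$$\|\Pi_Cb\|\le KR(b)+\varepsilon,\qquad R(b)\le K\|\Pi_Cb\|+\varepsilon,\qquad\forall b\in B,\tag{16}$$

*for two different sets of the family. Consequently, a scheme that encodes these sets by binary words of a fixed length, and computes such a measure from the word and $b$, needs at least $J$ bits.*

*Proof.* Put $a=\varepsilon^\theta$, $\tau=\varepsilon^{1-\theta}$ and $s=(24K^2\tau)^{1/2}$. Let $e_1,\dots,e_J$ be a maximal family of unit vectors in $\mathbb R^{n-1}$ with mutual distances at least $s$. By the covering fact, $J\ge s^{-(n-2)}$.

For $I\subseteq\{1,\dots,J\}$, let $A_I$ be the convex hull of $0$ and the points $ae_i$, $i\in I$. Define

$$f_I(u)=\max_{w\in A_I}\Bigl(\langle w,u\rangle-\frac\tau2\|w\|^2\Bigr),\qquad C_I=\{(u,t):f_I(u)-t\le0\}.$$

Then $f_I(0)=0$ and $f_I'(u)=\Pi_{A_I}(u/\tau)$. Condition (11) holds as before, and (10) follows from

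$$\|f_I'(u)-f_I'(u')\|\le\min\{2a,\|u-u'\|/\tau\}\le2\|u-u'\|^\theta.$$

Suppose that one function $R$ serves $C_I$ and $C_{I'}$, where $i\in I\setminus I'$. Put $x=(\varepsilon e_i,a\varepsilon/2)$ and $b=x+\frac12(ae_i,-1)$. Then $\|x\|\le2\varepsilon$ and $b\in B$. Since $f_I(\varepsilon e_i)=a\varepsilon/2$ and $f_I'(\varepsilon e_i)=ae_i$, we have $\Pi_{C_I}b=x$. Applying (16) to both sets, we find that $x'=\Pi_{C_{I'}}b$ satisfies $\|x'\|\le4K^2\varepsilon$.

Now let $v=(e_i,a(1-s^2/2))$. Since $\langle e_i,e_j\rangle\le1-s^2/2$ for $j\ne i$, we have $\langle v,(w,-1)\rangle\le0$ for all $w\in A_{I'}$. The vector $b-x'$ is a nonnegative multiple of such a vector $(w,-1)$. Hence

$$\sqrt2\,\|x'\|\ge\langle v,x'\rangle\ge\langle v,b\rangle=\langle v,x\rangle+\frac{as^2}4\ge6K^2\varepsilon.$$

This contradicts $\|x'\|\le4K^2\varepsilon$. □

**Remark 4.** Theorems 3 and 4 concern models chosen without knowledge of $F(z)$. They do not apply to cutting-plane procedures that choose inequalities after $F(z)$ is known. Theorem 2 bounds the size of a model, not the cost of finding it.

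## 4 Polyhedral Measures for Quasi-variational Inequalities

Let $C(\cdot)$ have nonempty closed convex values. We assume the condition of Nesterov and Scrimali [10], which is also used in [8]:

$$\|\Pi_{C(x)}b-\Pi_{C(y)}b\|\le\gamma\|x-y\|\quad\forall x,y,b,\qquad\gamma<\alpha/L.\tag{17}$$

The approximating polyhedra need not satisfy this condition.

**Theorem 5.** *Let $d(z,C(z))\le1$, $K>1$ and $0<\varepsilon\le1/2$. There is a polyhedron $P\supseteq C(z)$, defined by at most $c(n,K)\Phi_0(\varepsilon)$ inequalities, with the following property. For every $F$ and $\beta>0$ satisfying (3), (17) and $\beta\|F(z)\|\le1$, the unique solution $x_*$ of (2) satisfies*

$$\|z-x_*\|\le\frac{1+\beta L}{\beta(\alpha-\gamma L)}\bigl(K\|r_P(z)\|+\varepsilon\bigr),\qquad\|r_P(z)\|\le2K(1+\beta L)\|z-x_*\|+\varepsilon.\tag{18}$$

*If $C(z)$ satisfies the assumptions of Theorem 2 with $C_0=\mathbb R^n$, the number of inequalities can be bounded as in (12). For fixed $n$, $K$ and $\theta$, neither order in $\varepsilon$ can be improved in the worst case.*

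*Proof.* Let $S(y)$ be the solution of (1) on the set $C(y)$. We recall why $S$ is a contraction [10]. For $x'=S(y')$ and any $\tau>0$, we have $x'=\Pi_{C(y')}(x'-\tau F(x'))$. So (17) gives

$$\|x'-\Pi_{C(y)}(x'-\tau F(x'))\|\le\gamma\|y-y'\|.$$

Apply (5) with step $\tau$ and let $\tau\to\infty$. This yields $\|S(y')-S(y)\|\le(\gamma L/\alpha)\|y-y'\|$. The unique fixed point of $S$ is $x_*$, and therefore

$$(1-\gamma L/\alpha)\|z-x_*\|\le\|z-S(z)\|\le2\|z-x_*\|.$$

Take for $P$ the model of $C(z)$ at $z$ given by Remark 2 or Theorem 2. Estimates (7) hold with $S(z)$ in place of $x_*$, and (18) follows.

For optimality, take the constant map $C(\cdot)=C$ with $C$ from Theorem 3. Let $z=0$, $\gamma=0$, $\beta=1$ and $F(x)=x-b$, where $b\in B$. A polyhedron satisfying (18) for all these operators is a $(4K,2\varepsilon)$-model of $C$ at $0$. Theorem 3, applied with $4K$ and $2\varepsilon$, completes the proof. □

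## References

[1] S. Arya, G. D. da Fonseca and D. M. Mount: *Optimal area-sensitive bounds for polytope approximation*, Proc. ACM Symposium on Computational Geometry, 2012.

[2] A. Ben-Tal and A. Nemirovski: *On polyhedral approximations of the second-order cone*, Math. Oper. Res. 26 (2001), 193–205.

[3] E. M. Bronshtein: *ε-entropy of convex sets and functions*, Siberian Math. J. 17 (1976), 393–398.

[4] E. M. Bronshtein and L. D. Ivanov: *The approximation of convex sets by polyhedra*, Siberian Math. J. 16 (1975), 852–853.

[5] J. W. Daniel: *The continuity of metric projections as functions of the data*, J. Approx. Theory 12 (1974), 234–239.

[6] D. Drusvyatskiy and C. Paquette: *Efficiency of minimizing compositions of convex functions and smooth maps*, Math. Program. 178 (2019), 503–558.

[7] R. M. Dudley: *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory 10 (1974), 227–236.

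[8] M. Jaćimović and I. Krnić: *A posteriori bounds of approximate solution to variational and quasi-variational inequalities*, Filomat 25:1 (2011), 163–171.

[9] P. D. Khanh and B. N. Minh: *Error bounds for strongly monotone and Lipschitz continuous variational inequalities*, Optim. Lett. 12 (2018), 971–984.

[10] Yu. Nesterov and L. Scrimali: *Solving strongly monotone variational and quasi-variational inequalities*, Discrete Contin. Dyn. Syst. 31 (2011), 1383–1396.

[11] J.-S. Pang: *A posteriori error bounds for the linearly-constrained variational inequality problem*, Math. Oper. Res. 12 (1987), 474–484.

[12] S. M. Robinson: *An application of error bounds for convex programming in a linear space*, SIAM J. Control 13 (1975), 271–273.

[13] K. Taji and M. Fukushima: *A new merit function and a successive quadratic programming algorithm for variational inequality problems*, SIAM J. Optim. 6 (1996), 704–713.

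[14] Y. Yao, L. O. Jolaoso, Y. Shehu and J.-C. Yao: *Primal methods for constrained variational inequalities: optimal rates, feasibility trade-offs, and lower bounds*, arXiv:2609.32981, 2026.
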